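# Pessimism Levels in Ambiguous Dynamic Programming: A Complete Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ambiguous dynamic treatment regimes are ranked by $\alpha$-maximin expected utility, where the pessimism level $\alpha$ represents the physician. Dynamic programming applies this criterion once per period. The resulting preference is well understood only for $\alpha\in\{0,1\}$. We characterize it for all pessimism levels jointly and for any number $M$ of candidate models. Up to arbitrarily small error, a family of preferences indexed by $\alpha$ arises from an ambiguous partially observable Markov decision process if and only if it satisfies two elementary identities and a *budget inequality*. The inequality says that a group of decision-makers cannot all accept bets that add up to a sure loss, provided any $M$ of their optimism levels $1-\alpha$ sum to at most one. When $M$ is unrestricted, the $T$-th Bernstein polynomial of any such family is realized exactly in $T$ periods, on any finite menu. As a consequence, every Bayesian percentile criterion is a limit of the recursion. Moreover, $\alpha$ has a cardinal meaning across decision-makers, although for one decision-maker it matters only through the thresholds $1/2,2/3,3/4,\dots$ and their mirror images. Finally, we determine the best worst-case error at horizon $T$ up to a constant factor, and the exact leading constant in the horizon needed for a menu of $N$ options.

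## 1. Introduction

When treatment data are observational and confounders change over time, many causal models may fit the data. Saghafian (2024) proposes to keep a cloud of such models and to rank regimes by *$\alpha$-maximin expected utility* ($\alpha$-MEU): $\alpha$ times the worst expected gain plus $1-\alpha$ times the best. An attraction of this proposal is *two-way personalization*. The regime adapts to the patient through the history, and to the physician through $\alpha$.

Over several periods the criterion can be used in two ways. The *ex-ante* version applies it once, to the total gain, and defines optimality in Saghafian (2024). The *recursive* version applies it in every period. It is the Bellman equation of the Ambiguous Partially Observable Markov Decision Processes (APOMDPs) of Saghafian (2018), to which ambiguous treatment regimes are then connected. For $\alpha=1$ the recursion is again a maximin preference (Epstein and Schneider 2003, Iyengar 2005), and $\alpha=0$ is symmetric. For intermediate $\alpha$ the two versions differ (Beissner et al. 2020). What does the recursion optimize, and what does $\alpha$ control in it?

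Our first result answers this question. Fix an APOMDP and a regime, and record the value of every payoff at every pessimism level. Theorem 1 shows that the closure of the set of such records is described by two identities and one budget inequality. Nothing else holds in general, even if the candidate models are arbitrarily close to each other in every period.

Our second result is exact at a finite horizon. Take any family $(I_\alpha)$ that satisfies these conditions, and any finite menu of payoffs. Theorem 2 constructs one APOMDP whose recursive value is
$$\sum_{j=0}^T\binom Tj\alpha^j(1-\alpha)^{T-j}I_{j/T}(f)$$
for every $\alpha$ and every $f$ on the menu. The ex-ante value of the same APOMDP is this expression with $T=1$. Section 4 draws the consequences for personalization. Section 5 determines how long the horizon must be, with matching upper and lower bounds.

The closest work is Chandrasekher et al. (2022). They represent the invariant biseparable preferences of Ghirardato et al. (2004) as games between an optimistic and a pessimistic self. They also introduce *$k$-ambiguity aversion* and relate it to the threshold $1-1/k$ for static $\alpha$-MEU. Our budget inequality extends their condition to groups with different levels, and our main contribution is its sufficiency. Frick et al. (2022) and Hartmann (2023) study foundations and identification for $\alpha$-MEU itself. Beissner et al. (2020) study the recursion and its continuous-time limit. Benyamine et al. (2026) determine which law-invariant ex-ante criteria obey their own Bellman equation. To our knowledge, the range of the recursion has not been characterized in the published literature.

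The proofs use ideas from two other areas. We read the recursion as a random-turn game (Lazarus et al. 1999), and the Bernstein identity is in the spirit of the exact solution of selection games by Peres et al. (2007). We then treat the choice of a model as a message that the opponent tries to corrupt. From this viewpoint the budget inequality is a relative of symmetrizability for arbitrarily varying channels (Hughes 1997). Theorem 4 combines random list codes (Elias 1991) with the use of feedback to shorten a list (Ahlswede 1973).

## 2. The Framework

We use $\triangleq$ for definitions. Let $[n]\triangleq\{1,\dots,n\}$, let $\Delta_n$ be the probability simplex on $[n]$, and let $e_i$ be the unit vectors. An *act* is a vector $f\in\mathbb R^n$ of gains, one for each of $n$ outcomes. Numbers are identified with constant acts. For a finite vector $x$, put
$$H_\alpha(x)\triangleq\alpha\min x+(1-\alpha)\max x .$$
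Logarithms are natural, and $D(u\|w)\triangleq u\log\frac uw+(1-u)\log\frac{1-u}{1-w}$.

An APOMDP has finite sets of latent states, observations, actions and models. The set of models is denoted by $\mathscr M$. Given a belief $\pi$ and an action $a$, model $m$ determines observation probabilities $\Pr\{o\mid\pi,a,m\}$ and a Bayesian update $\tau(\pi,a,o,m)$. A *system* is an APOMDP together with a horizon $T$, an initial belief $\pi_0$, a regime $\mu_t(a\mid\pi)$, and a map $y$ from states to outcomes.

**Definition 1 (Recursive and Ex-Ante Values).** For an act $f$, let $V_0^\alpha(\pi)\triangleq\sum_s\pi(s)f(y(s))$ and
$$V_t^\alpha(\pi)\triangleq\sum_a\mu_t(a\mid\pi)\,H_\alpha\Big(\Big(\sum_o\Pr\{o\mid\pi,a,m\}\,V^\alpha_{t-1}(\tau(\pi,a,o,m))\Big)_{m\in\mathscr M}\Big).\tag{1}$$
The *recursive value* is $J_\alpha(f)\triangleq V_T^\alpha(\pi_0)$. The *ex-ante value* is $H_\alpha((p^m\cdot f)_{m\in\mathscr M})$, where $p^m$ is the outcome law when $m$ is in force throughout.

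All of our constructions are *protocols*. A protocol is a system with one action and a fully observed state, namely the list of signals emitted so far. The model in force determines the law of the next signal. The last transition also draws the outcome, from a law that depends on the completed list.

**Remark 1 (Running Gains and Menus).** Terminal gains only simplify the notation. A normalized discounted value, viewed as a function of the vector of immediate gains, is built from expectations by averaging, applying $H_\alpha$ and taking limits. These operations preserve the necessary conditions below. Conversely, let the outcomes of a protocol be absorbing and pay $f$ per period. Its discounted value is then $\beta^TJ_\alpha(f)/(1-\beta)$. If an initial action selects which act applies, a finite set of acts becomes a menu of regimes.

### 2.1. The Recursion as a Random-Turn Game

Consider the following play of a system. In each period the regime draws an action, a model is selected, and an observation is drawn and the belief updated under that model. At the end, a state $s$ is drawn from the belief and the payoff is $f(y(s))$. In the *game with weight $w$*, a fresh coin lets an optimist select the model with probability $w$. Otherwise a pessimist selects it.

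**Proposition 1 (Random Turns).** *Fix $f$ and $\alpha$, and let $w=1-\alpha$.*

*(i) If some strategy of the optimist has expected payoff at least $v$ against every strategy of the pessimist, then $J_\alpha(f)\ge v$.*

*(ii) Let $\sigma$ select a maximizing model in (1) at each period, belief and action. If the selected model always agrees with $\sigma$ with conditional probability at least $w$, then the expected payoff is at least $J_\alpha(f)$.*

Proofs are in Appendix A.

## 3. Characterizing Recursive $\alpha$-MEU via a Budget Inequality

Call $\Lambda\subseteq[0,1]$ *symmetric* if it is closed under $\alpha\mapsto1-\alpha$. A *profile* is a family $I=(I_\alpha)_{\alpha\in\Lambda}$ of functions $\mathbb R^n\to\mathbb R$, where $\Lambda$ is symmetric and contains $0$ and $1$. Unless stated otherwise, profiles are defined on all of $[0,1]$. We fix a bound $M\in\{2,3,\dots,\infty\}$ on the number of models. The value $M=\infty$ allows any finite number.

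**Definition 2 (Affordability).** A *claim* is a pair $(f,\alpha)$, and its *weight* is $1-\alpha$. A finite list of claims is *$M$-affordable* if every sublist with at most $M$ members has total weight at most one.

**Definition 3 (Admissibility).** A profile is *$M$-admissible* if:

- **(A1)** $I_\alpha(cf+d)=cI_\alpha(f)+d$ for all $c\ge0$ and $d\in\mathbb R$.
- **(A2)** $I_\alpha(-f)=-I_{1-\alpha}(f)$.
- **(A3)** For every $M$-affordable list $(f_i,\alpha_i)$,
$$\sum_if_i\le0\quad\Longrightarrow\quad\sum_iI_{\alpha_i}(f_i)\le0 .$$

Condition (A3) is the budget inequality. Its dual form says that one outcome law justifies the valuations of an entire affordable group.

**Proposition 2 (Common Witness).** *Let $I$ be $M$-admissible.*

*(i) $I_\alpha(f)$ is nonincreasing in $\alpha$. It is nondecreasing in $f$ and $1$-Lipschitz in the supremum norm.*

*(ii) There is a compact convex set $C\subseteq\Delta_n$, called the cloud of $I$, with $I_0(f)=\max_{p\in C}p\cdot f$ and $I_1(f)=\min_{p\in C}p\cdot f$.*

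*(iii) Every $M$-affordable list $(f_i,\alpha_i)$ has a witness, that is, a law $p\in C$ with $p\cdot f_i\ge I_{\alpha_i}(f_i)$ for all $i$.*

### 3.1. The Characterization

**Theorem 1 (Range of the Recursion).** *For a profile $I$ on $\Lambda$, the following are equivalent.*

*(i) $I$ is $M$-admissible.*

*(ii) For every finite $\Lambda_0\subseteq\Lambda$ and every $\epsilon>0$, some system with at most $M$ models satisfies*
$$|J_\alpha(f)-I_\alpha(f)|\le\epsilon\|f\|_\infty\qquad\text{for all }f\in\mathbb R^n,\ \alpha\in\Lambda_0 .$$

*Moreover, for any $\eta>1$, the system in (ii) can be a protocol in which the transition probabilities of any two models are within a factor $\eta$ of each other.*

The last sentence shows that bounding the ambiguity in each period adds no restriction. The number of models does matter. For $M=2$ and $\alpha\ge1/2$, the claims $(f,\alpha)$, $(g,\alpha)$ and $(-f-g,1-\alpha)$ are affordable. Hence $I_\alpha$ is concave, and is a maximin criterion. For $M\ge3$ and $\alpha<1$ this list is no longer affordable.

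Sufficiency rests on letting the models vote. Whenever some claims overspend the budget, they compete and one is removed.

**Proposition 3 (Elimination).** *Fix $M$, a finite set $W\subset(0,1]$, an integer $K$, and numbers $\eta>1$ and $\delta>0$. There is a $T_0$ with the following property. For every list of at most $K$ claims with weights in $W$, there is a $T_0$-period signalling scheme, with at most $M$ models that are within a factor $\eta$ of each other, such that:*

*(i) the signals always determine an $M$-affordable sublist of survivors;*

*(ii) for each claim, in the game with that claim's weight, the optimist can make it survive with probability at least $1-\delta$.*

### 3.2. Exact Realization at a Finite Horizon

**Theorem 2 (Bernstein Realization).** *Let $I$ be $\infty$-admissible, let $F$ be a finite set of acts, and let $T\ge1$. There is a protocol with horizon $T$ and at most $2|F|$ models such that, for all $f\in F$ and all $\alpha\in[0,1]$,*
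$$J_\alpha(f)=\sum_{j=0}^T\binom Tj\alpha^j(1-\alpha)^{T-j}\,I_{j/T}(f).\tag{2}$$
*The ex-ante value of $f\in F$ in this protocol is $\alpha I_1(f)+(1-\alpha)I_0(f)$.*

The ex-ante criterion therefore sees only the two ends of the profile, while the recursion can follow any admissible path between them.

## 4. Implications for Two-Way Personalization

Fix a compact convex $C\subseteq\Delta_n$ and a point $p_0\in C$. Write $\underline f$ and $\overline f$ for the minimum and maximum of $p\cdot f$ over $C$.

**Corollary 1 (One Cloud, Different Criteria).** *On any finite menu, each of the following is realized by protocols whose ex-ante value is $\alpha\underline f+(1-\alpha)\overline f$.*

*(i) (No personalization.) $J_\alpha(f)=\alpha^T\underline f+(1-\alpha)^T\overline f+\big(1-\alpha^T-(1-\alpha)^T\big)\,p_0\cdot f$.*

*(ii) (Polarization.) For odd $T$, $J_\alpha(f)=\tilde\alpha\underline f+(1-\tilde\alpha)\overline f$, where $\tilde\alpha=\Pr\{\mathrm{Bin}(T,\alpha)>T/2\}$.*

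*(iii) (Percentiles.) For any prior $\rho$ with support $C$, $J_\alpha(f)$ converges as $T\to\infty$, uniformly in $\alpha$, to the $(1-\alpha)$-quantile of $p\cdot f$ under $p\sim\rho$.*

As $T$ grows, all physicians with $0<\alpha<1$ become the same Bayesian in (i). In (ii), the levels $0.49$ and $0.51$ become maximax and maximin. In (iii), $\alpha$ becomes the confidence level of the percentile criterion of Delage and Mannor (2010), and the budget inequality is the union bound.

We next ask what $\alpha$ implies for one physician. Following Chandrasekher et al. (2022), call $U:\mathbb R^n\to\mathbb R$ *$k$-averse* if $\sum_{i=1}^kU(f_i)\le0$ whenever $\sum_{i=1}^kf_i\le0$.

**Corollary 2 (A Single Physician).** *Let $M\ge3$ and $1/2\le\alpha<1$. A function $U$ is the level-$\alpha$ member of an $M$-admissible profile on $\{0,1-\alpha,\alpha,1\}$ with cloud $C$ if and only if it satisfies (A1), it satisfies*
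$$U(f)-U(g)\le\max_{p\in C}p\cdot(f-g)\qquad\text{for all }f,g,\tag{3}$$
*and it is*

- *odd, when $\alpha=1/2$;*
- *$\lfloor1/(1-\alpha)\rfloor$-averse, when $1/2<\alpha<1-1/M$;*
- *$k$-averse for every $k$, when $\alpha\ge1-1/M$.*

Levels below $1/2$ follow from (A2). Take four models, as in the case study of Saghafian (2024), and leave the dynamics and horizon free. By Theorem 1, the levels $0.51$ and $0.66$ then generate the same closed set of preferences, even when the cloud is known. So do all levels in $[3/4,1)$.

This coarseness disappears when physicians are compared with one another.

**Corollary 3 (The Joint Scale Is Cardinal).** *Let $\phi$ be a bijection of $[0,1]$. If $(I_\alpha)\mapsto(I_{\phi(\alpha)})$ maps the set of $\infty$-admissible profiles on three outcomes onto itself, then $\phi$ is the identity.*

## 5. Horizon Analyses: Sharp Theoretical Results

In this section, $\Lambda\subset(0,1)$ is a finite, nonempty, symmetric set of levels at which we measure the error. We first leave the number of models free and define
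$$\epsilon_T(\Lambda)\triangleq\sup_{n,\,I}\ \inf_J\ \max_{\alpha\in\Lambda}\ \sup_{f\in[0,1]^n}|J_\alpha(f)-I_\alpha(f)| .$$
Here $I$ ranges over $\infty$-admissible profiles, and $J$ over the values of systems with horizon $T$.

For $x\ge0$, let $u_x(w)$ be the smallest $u\in[0,w]$ with $D(u\|w)\le x$. Let $E(\Lambda)$ be the largest $x$ such that
$$\sum_iw_i>1\quad\Longrightarrow\quad\sum_iu_x(w_i)\ge1\tag{4}$$
for all finite lists $(w_i)$ from $\Lambda$. Lemma 1 in Appendix B shows that $0<E(\Lambda)<\infty$.

**Theorem 3 (Optimal Error at Horizon $T$).** *There are constants $0<c_1\le c_2$, depending only on $\Lambda$, such that for all $T\ge1$,*
$$c_1T^{-1/2}e^{-TE(\Lambda)}\le\epsilon_T(\Lambda)\le c_2T^{-1/2}e^{-TE(\Lambda)} .$$
*For a single physician, that is, for $\Lambda=\{\alpha,1-\alpha\}$,*
$$E(\Lambda)=\min_{w\in\Lambda}D\Big(\frac1{\lfloor1/w\rfloor+1}\,\Big\|\,w\Big).\tag{5}$$

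The rate does not depend on the number of outcomes. The exponent is about $0.057$ at $\alpha=1/2$ and about $0.007$ at $\alpha=3/4$. It tends to zero as $\alpha$ increases to a threshold $1-1/k$.

When the number of models is fixed, the horizon must grow with the menu. Fix $\epsilon\in(0,1)$. Let $T(N)$ be the least $T$ with the following property: for every $n$, every $M$-admissible profile $I$, and every set $F\subset[0,1]^n$ of $N$ acts, some system with at most $M$ models and horizon at most $T$ matches $I$ within $\epsilon$ on $F\times\Lambda$.

**Theorem 4 (Optimal Horizon for a Menu).** *Let $M<\infty$, and suppose that $w\triangleq\min\Lambda>1/M$. Then, for every $\epsilon\in(0,1)$,*
$$\lim_{N\to\infty}\frac{T(N)}{\log N}=\frac1{D(w\,\|\,1/M)} .$$

With four models and $\alpha=1/2$, each doubling of the menu costs about $4.8$ periods to leading order.

## 6. Conclusion

We have determined which families of preferences the $\alpha$-MEU recursion can produce and how many periods it needs. Beyond two identities, the only general restriction is a budget on total optimism. A pessimism level elicited from one-period questions, even together with the cloud of outcome laws, therefore says little about how an APOMDP will rank regimes. The order in which ambiguity resolves can decide the rest.

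Our constructions use large state spaces and describe what is possible across all APOMDPs. They do not say how far a particular fitted clinical model departs from its ex-ante values. That question remains open, as does the analogue of Theorem 4 when $\min\Lambda\le1/M$.

## Appendix A: Proofs

### Proof of Proposition 1

Condition on the past and on the current action. Let $x_m$ be the inner sum in (1). It is the conditional mean of the next value of $V^\alpha$ when model $m$ is selected.

If the pessimist always selects a minimizer of $x$, the conditional mean is at most $H_\alpha(x)$, whatever the optimist does. If a maximizer is selected with probability at least $1-\alpha$, it is at least $H_\alpha(x)$. Thus $V^\alpha$ is a supermartingale along the play in the first case and a submartingale in the second. It starts at $J_\alpha(f)$ and ends at the conditional expected payoff. Both parts follow. ∎

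### Proof of Proposition 2

(i) Let $f\le g$ and $\alpha\ge\alpha'$. The claims $(f,\alpha)$ and $(-g,1-\alpha')$ have total weight at most one. Conditions (A3) and (A2) give $I_\alpha(f)\le I_{\alpha'}(g)$. With (A1), this yields the Lipschitz bound and $\min f\le I_\alpha(f)\le\max f$.

(ii) The claims $(f+g,0)$, $(-f,1)$ and $(-g,1)$ have total weight one, so $I_0(f+g)\le I_0(f)+I_0(g)$. Hence $I_0$ is the support function of a compact convex set $C$. Since $I_0(f)\le\max f$, we have $C\subseteq\Delta_n$. The formula for $I_1$ follows from (A2).

(iii) Let $\lambda$ be a probability vector on the list. Replace each $f_i$ by $\lambda_if_i$, and append the claim $(-\sum_i\lambda_if_i,1)$, which has weight zero. The list remains affordable, so
$$\sum_i\lambda_iI_{\alpha_i}(f_i)\le\max_{p\in C}\sum_i\lambda_i\,p\cdot f_i .$$
This holds for every $\lambda$. The minimax theorem gives the witness. ∎

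### Proof of Proposition 3

Choose $\theta\in(0,1)$ with $1+\theta K/(1-\theta)\le\eta$. Use $\min(M,K)$ models, and start with all claims alive.

While the live list is not affordable, choose $j\le\min(M,K)$ live claims with weights $w_1+\dots+w_j>1$. Hold a contest of $R$ periods among them, with signals in $[j]$. Under model $i\le j$, the signal has law $\theta e_i+(1-\theta)\,\mathrm{Unif}[j]$. Any other model copies model $1$. The models are then within a factor $\eta$ of each other.

Put
$$v_i\triangleq\theta w_i+\frac{1-\theta}j,\qquad v\triangleq\sum_iv_i>1 .$$
The signal frequencies in the contest sum to one, so some $i$ has frequency at most $v_i/v$. Remove the first such claim. After at most $K$ contests the live list is affordable. Add idle periods, in which all models agree, to reach $T_0\triangleq KR$.

Consider the game with weight $w_i$, and let the optimist select model $i$ throughout the contest. Each signal then equals $i$ with conditional probability at least $v_i$. By the Azuma–Hoeffding inequality, claim $i$ is removed with probability at most
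$$\exp\{-2Rv_i^2(1-1/v)^2\}.$$
Only finitely many tuples $(w_1,\dots,w_j)$ can occur. Hence one value of $R$ makes this bound at most $\delta/K$ in every contest. A union bound completes the proof. ∎

### Proof of Theorem 1

*Necessity.* Conditions (A1)–(A3) each involve finitely many claims, so they pass to the limit in (ii). It suffices to verify them for the value $J$ of a system.

Conditions (A1) and (A2) follow by induction in (1), since $H_\alpha$ satisfies them. For (A3), fix an affordable list with weights $w_i$ and $\sum_if_i\le0$. We show by induction that
$$\sum_iV_t^{\alpha_i}(\pi;f_i)\le0\qquad\text{for all }\pi.$$
This is clear for $t=0$. For the induction step, fix $\pi$ and $a$. Let $x^i\in\mathbb R^{\mathscr M}$ be the vector inside $H_{\alpha_i}$ in (1). The induction hypothesis gives $\sum_ix^i\le0$.

Let $m_i$ be a maximizer of $x^i$, and put $r(m)\triangleq\max\{w_i:m_i=m\}$, with $\max\emptyset=0$. Then $\sum_mr(m)$ is the total weight of at most $M$ claims, so it is at most one. Increase $r$ to a probability vector. Since $r(m_i)\ge w_i$, we have $r\cdot x^i\ge H_{\alpha_i}(x^i)$. Therefore
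$$\sum_iH_{\alpha_i}(x^i)\le r\cdot\sum_ix^i\le0 .$$
Averaging over $a$ completes the induction.

*Sufficiency.* We use the following observation here and below.

> **Reflection.** Suppose $I$ and $J$ satisfy (A1) and (A2). If $J_\alpha(f)\ge I_\alpha(f)-\delta$ on a set of claims closed under $(f,\alpha)\mapsto(1-f,1-\alpha)$, then $|J_\alpha(f)-I_\alpha(f)|\le\delta$ on that set.

It holds because $J_{1-\alpha}(1-f)=1-J_\alpha(f)$, and likewise for $I$.

We may assume that $\Lambda_0$ is symmetric. Let $F$ be a finite $\delta$-net of $[0,1]^n$ in the supremum norm, closed under $f\mapsto1-f$. Apply Proposition 3 to the claims in $F\times(\Lambda_0\setminus\{1\})$. Draw the outcome from a witness for the survivors.

If $(f,\alpha)$ survives, the conditional expected payoff is at least $I_\alpha(f)$. Otherwise it is at least zero. Proposition 1(i) gives $J_\alpha(f)\ge I_\alpha(f)-\delta$. The same bound holds at $\alpha=1$, because every witness lies in $C$.

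By reflection, the error on $F\times\Lambda_0$ is at most $\delta$. By the Lipschitz property, it is at most $3\delta$ on $[0,1]^n$. By (A1), it is at most $6\delta\|f\|_\infty$ on $\mathbb R^n$. Take $\delta=\epsilon/6$. ∎

### Proof of Theorem 2

Enlarge $F$ so that it is closed under $f\mapsto1-f$. Let $\mathscr M\triangleq F$, and let each signal be the name of the selected model.

For $z\in F^T$, let $N_f(z)$ count the occurrences of $f$. The claims $(f,1-N_f(z)/T)$, for $f\in F$, have total weight exactly one. By Proposition 2(iii), there is $p(z)\in C$ with
$$p(z)\cdot f\ge I_{1-N_f(z)/T}(f)\qquad\text{for all }f\in F.\tag{6}$$
Draw the outcome from $p(z)$. This protocol does not depend on $\alpha$.

Fix $(f,\alpha)$, and let the optimist always select model $f$. The number $X$ of the pessimist's turns is $\mathrm{Bin}(T,\alpha)$, and $N_f\ge T-X$. By (6) and monotonicity in the level, $p(z)\cdot f\ge I_{X/T}(f)$. Proposition 1(i) shows that $J_\alpha(f)$ is at least the right side of (2).

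That right side satisfies (A1). It also satisfies (A2), by the substitution $j\mapsto T-j$. Reflection with $\delta=0$ gives equality.

Finally, if model $f$ is in force throughout, (6) shows that the outcome law maximizes $p\cdot f$ over $C$. Model $1-f$ minimizes it. All outcome laws lie in $C$, which gives the ex-ante value. ∎

### Proof of Corollary 1

In each case we exhibit an $\infty$-admissible profile with cloud $C$ and apply Theorem 2. Conditions (A1) and (A2) are immediate from the definitions. For (A3) it suffices to find a witness.

(i) Put $I_0(f)=\overline f$, $I_1(f)=\underline f$, and $I_\alpha(f)=p_0\cdot f$ otherwise. If an affordable list has a claim of weight one, all other claims have weight zero, and a maximizer for that claim is a witness. Otherwise $p_0$ is a witness.

(ii) Put $I_\alpha(f)=\overline f$ for $\alpha<1/2$, $I_{1/2}(f)=p_0\cdot f$, and $I_\alpha(f)=\underline f$ for $\alpha>1/2$. If one claim has weight above $1/2$, all others have weight below $1/2$, and a maximizer for that claim is a witness. Otherwise $p_0$ is a witness.

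(iii) The law of $p\cdot f$ has support $[\underline f,\overline f]$. Hence there is a unique $x$ in this interval with
$$\rho(p\cdot f<x)\le1-\alpha\qquad\text{and}\qquad\rho(p\cdot f>x)\le\alpha .$$
Call it $I_\alpha(f)$. These two conditions are closed in $(\alpha,x)$, so $I_\alpha(f)$ is continuous in $\alpha$. If the total weight of a list is below one, the union bound gives a witness. If it equals one, (A3) follows by continuity. Bernstein's approximation theorem gives the uniform convergence of (2). ∎

### Proof of Corollary 2

For necessity, (3) follows from a witness for $(f,\alpha)$ and $(-g,1-\alpha)$. Oddness is (A2). Aversion is (A3) for claims at level $\alpha$.

For sufficiency, put $I_\alpha=U$, $I_{1-\alpha}(f)=-U(-f)$, $I_0(f)=\overline f$ and $I_1(f)=\underline f$. Conditions (A1) and (A2) hold. Take an affordable list whose acts sum to at most zero. Let $h$ be the sum of the acts with positive weight. The values of the claims of weight zero sum to at most $-\overline h$. So it suffices to show that the remaining values sum to at most $\overline h$.

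Since $M\ge3$, the claims of positive weight, if there are any, take one of three forms.

- There is a single claim of weight one. Its value is $\overline h$.
- There is one claim of weight $\alpha$ and at most one of weight $1-\alpha$. The bound is (3). For $\alpha=1/2$, this covers all remaining lists.
- There are $k$ claims of weight $1-\alpha<1/2$, with $\min(k,M)(1-\alpha)\le1$. Then $U$ is $k$-averse, since aversion of any order implies aversion of lower orders. By (3), $U(f_1)\le U(f_1-h)+\overline h$. The acts $f_1-h,f_2,\dots,f_k$ sum to zero, and the bound follows. ∎

### Proof of Corollary 3

The profile $(H_\alpha)$ on three outcomes is the value of a one-period system, so it is admissible. By hypothesis, so are $(H_{\phi(\alpha)})$ and $(H_{\phi^{-1}(\alpha)})$.

Applying (A2) to $e_1$ gives $\phi(1-\alpha)=1-\phi(\alpha)$. Now apply (A3) to the acts $e_i-1/3$ with weights $a$, $b$ and $1-a-b$. This gives
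$$\phi(a)+\phi(b)\le\phi(a+b)\qquad\text{whenever }a+b\le1 .$$
In particular, $\phi$ is nondecreasing. The same inequality for $\phi^{-1}$, applied at $\phi(a)$ and $\phi(b)$, gives the reverse inequality. A monotone additive bijection of $[0,1]$ is the identity. ∎

### Proof of Theorem 3

Write $E=E(\Lambda)$ and $u(w)=u_E(w)$. By Lemma 1, $0<u(w)<w$ and $D(u(w)\|w)=E$. Stirling's formula shows that $\Pr\{\mathrm{Bin}(T,w)=\ell\}$ has order $T^{-1/2}e^{-TE}$ when $|\ell-u(w)T|<1$. The tail $\Pr\{\mathrm{Bin}(T,w)\le u(w)T\}$ has the same order, because its terms decay geometrically.

*Upper bound.* Let $F$ be a finite $\delta$-net of $[0,1]^n$, closed under $f\mapsto1-f$. Use one model for each claim in $F\times\Lambda$, and let the signal name the selected model.

A claim of weight $w$ *passes* if it is named more than $u(w)T$ times. The passing claims satisfy $\sum_iu(w_i)<1$. By (4), their total weight is at most one. Draw the outcome from a witness for them.

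An optimist of weight $w$ who always names the same claim makes it pass, except with probability at most $\Pr\{\mathrm{Bin}(T,w)\le u(w)T\}$. Proposition 1(i), reflection and the Lipschitz property give
$$\epsilon_T(\Lambda)\le\max_{w\in\Lambda}\Pr\{\mathrm{Bin}(T,w)\le u(w)T\}+2\delta .$$
Let $\delta\to0$.

*Lower bound.* By Lemma 1, there is a list $w_1,\dots,w_j$ from $\Lambda$ with $\sum_iw_i>1$ and $\sum_iu(w_i)=1$. Take outcomes $[j]$, acts $f_i\triangleq1-e_i$ and levels $\alpha_i\triangleq1-w_i$.

Run Proposition 3 on these claims with $M=\infty$, and let the outcome be the index of the first claim removed. The value $I$ of this protocol is admissible by Theorem 1. It satisfies $I_{\alpha_i}(f_i)\ge1-\delta$ for every $i$, where $\delta>0$ is arbitrary.

Now take any system with horizon $T$. Let $\sigma_i$ be the strategy of Proposition 1(ii) for $(f_i,\alpha_i)$. For $z\in[j]^T$, let $\kappa_z$ be the outcome law when $\sigma_{z_t}$ selects the model in period $t$.

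Choose integers $n_i$ with $|n_i-u(w_i)T|<1$ and $\sum_in_i=T$. Let $Z$ be the set of words with exactly $n_i$ copies of each letter $i$. Put $b_i\triangleq\Pr\{\mathrm{Bin}(T,w_i)=n_i\}$.

Define a law $P_i$ on words as follows. Shuffle a deck that contains $n_l$ copies of each letter $l\ne i$. In each period, write $i$ with probability $w_i$. Otherwise write the next card, or write $i$ if the deck is empty. The letter $i$ always has conditional probability at least $w_i$. The deck has $|Z|/\binom T{n_i}$ distinct orders, so
$$P_i(z)\ge\frac{b_i}{|Z|}\qquad\text{for every }z\in Z .$$
Draw $z$ from $P_i$, independently of the system's own randomness. Proposition 1(ii) gives
$$1-J_{\alpha_i}(f_i)\ge\sum_zP_i(z)\kappa_z(i)\ge\frac{b_i}{|Z|}\sum_{z\in Z}\kappa_z(i).$$
The averages $|Z|^{-1}\sum_{z\in Z}\kappa_z(i)$ sum to one over $i$, so one of them is at least $1/j$. Hence $\epsilon_T(\Lambda)\ge\min_ib_i/j-\delta$. Let $\delta\to0$.

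Formula (5) is Lemma 1(ii). ∎

### Proof of Theorem 4

*Upper bound.* Close $F$ under $f\mapsto1-f$. There are then at most $K\triangleq2N|\Lambda|$ claims in $F\times\Lambda$, all of weight at least $w$. Fix $u\in(1/M,w)$ and $\gamma>0$, and put
$$d\triangleq D(u\|1/M),\qquad T_1\triangleq\lceil(1+\gamma)\log K/d\rceil .$$

Give each claim an independent uniform codeword in $[M]^{T_1}$. A fixed word agrees with a given codeword in at least $uT_1$ places with probability at most $e^{-T_1d}$. The probability that some word agrees in this way with $L+1$ codewords is therefore at most
$$M^{T_1}\big(Ke^{-T_1d}\big)^{L+1}\le\exp\Big\{T_1\Big(\log M-\frac{(L+1)\gamma d}{1+\gamma}\Big)\Big\}.$$
This is below one for an $L$ that does not depend on $N$. Fix a code for which no such word exists.

During the first $T_1$ periods, let the signal be the index of the selected model. Shortlist the claims whose codewords agree with the signals in at least $uT_1$ places. There are at most $L$ of them. An optimist who follows a claim's codeword gets it shortlisted with probability at least $\Pr\{\mathrm{Bin}(T_1,w)\ge uT_1\}$. For large $N$, this exceeds $1-\epsilon/2$.

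Next apply Proposition 3 to the shortlist with $\delta=\epsilon/2$, and draw the outcome from a witness for the survivors. This takes $T_0$ further periods, where $T_0$ does not depend on $N$, $n$ or $I$. By Proposition 1(i) and reflection, the error on $F\times\Lambda$ is at most $\epsilon$. Hence
$$\limsup_{N\to\infty}\frac{T(N)}{\log N}\le\frac{1+\gamma}d .$$
Let $\gamma\downarrow0$ and $u\uparrow w$.

*Lower bound.* Put $k\triangleq\lfloor1/w\rfloor$ and $\alpha\triangleq1-w\in\Lambda$. Note that $k+1\le M$. Let the outcomes be the subsets $\omega\subseteq[N]$ with at most $k$ elements, and let $f_i(\omega)\triangleq\mathbf 1\{i\in\omega\}$.

An affordable sublist of the claims $(f_i,\alpha)$ has at most $k$ members. Apply Proposition 3, and let the outcome be the set of survivors. This gives an $M$-admissible profile with $I_\alpha(f_i)\ge1-\delta$ for all $i$. Choose $\delta<1-\epsilon$.

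Fix $\gamma\in(0,1)$. Suppose that a system matches these values within $\epsilon$ and has horizon
$$T\le(1-\gamma)\frac{\log N}{D(w\|1/M)} .$$
By duplicating models, we may assume that it has exactly $M$. Let $Q$ be the law of the play when models are selected uniformly. Since $|\omega|\le k$, some $i$ has $Q(i\in\omega)\le k/N$.

For this $i$, let $\sigma_i$ be the strategy of Proposition 1(ii) for $(f_i,\alpha)$. Let $P$ be the law of the play that follows $\sigma_i$ with probability $w$ in each period, and otherwise selects one of the other $M-1$ models uniformly. Then $P(i\in\omega)\ge1-\delta-\epsilon$.

Under $P$, the variable $\log(dP/dQ)$ is a sum of $T$ independent bounded terms, each with mean $D(w\|1/M)$. Chebyshev's inequality gives
$$P(i\in\omega)\le P\Big(\log\frac{dP}{dQ}>\big(1-\tfrac\gamma2\big)\log N\Big)+N^{1-\gamma/2}\,Q(i\in\omega)\le O\Big(\frac1{\log N}\Big)+kN^{-\gamma/2}.$$
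This is a contradiction for large $N$. Let $\gamma\downarrow0$. ∎

## Appendix B: Supplementary Results and Proofs

**Lemma 1 (The Exponent).** *Let $\Lambda\subset(0,1)$ be finite, nonempty and symmetric.*

*(i) $E=E(\Lambda)$ is well defined and lies in $(0,\infty)$. For every $w\in\Lambda$, we have $1/(\lfloor1/w\rfloor+1)\le u_E(w)<w$ and $D(u_E(w)\|w)=E$. Some list with $\sum_iw_i>1$ has $\sum_iu_E(w_i)=1$.*

*(ii) If $\Lambda=\{\alpha,1-\alpha\}$, then (5) holds.*

**Proof.** (i) In (4) it suffices to consider lists that are minimal among those with sum above one. There are finitely many. Let $G(x)$ be the minimum of $\sum_iu_x(w_i)$ over them. The function $G$ is continuous and nonincreasing. It exceeds one at $x=0$ and vanishes for large $x$. Hence $0<E<\infty$ and $G(E)=1$.

Applying (4) to $\lfloor1/w\rfloor+1$ copies of $w$ gives the lower bound on $u_E(w)$. Since $u_E(w)>0$, continuity gives $D(u_E(w)\|w)=E$. As $E>0$, it follows that $u_E(w)<w$.

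(ii) Let $x$ be the right side of (5). Part (i) gives $E\le x$. For the reverse inequality, we check (4) at $x$. We have $u_x(w)\ge1/(\lfloor1/w\rfloor+1)$ for $w\in\Lambda$, so (4) holds for constant lists. This settles the case $\alpha=1/2$.

Otherwise we may assume $q\triangleq1-\alpha<\alpha$. The only nonconstant minimal list is $(q,q,\alpha)$. Put $k\triangleq\lfloor1/q\rfloor\ge2$ and $u\triangleq1/(k+1)$. Since $u_x(q)\ge u$, it suffices to show that $u_x(\alpha)\ge1-2u$.

For $k\le3$, this follows from $u_x(\alpha)\ge1/2$. For $k\ge4$, the function $\ell(s)\triangleq\log\frac s{1-s}$ is concave on $[u,2u]$, and $q\le1/k$. Therefore
$$D(2u\|q)-D(u\|q)=\int_u^{2u}\big(\ell(s)-\ell(q)\big)\,ds\ge u\Big(\frac{\ell(u)+\ell(2u)}2-\ell(1/k)\Big)=\frac u2\log\frac{2(k-1)}k\ge0 .$$
It follows that $D(1-2u\|\alpha)=D(2u\|q)\ge x$. Since $1-2u<\alpha$, we conclude that $u_x(\alpha)\ge1-2u$. ∎
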